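\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{re}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\Rea}{Re}
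\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\curl}{curl}

\title[Interior Nudging at the Prandtl Scale]{Interior Nudging at the Prandtl Scale: Exponential Stability for Attached Boundary Layers of the 2D Navier--Stokes Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study nudging for the two-dimensional Navier--Stokes equations with no-slip walls when a wall layer of width $\delta$ carries no observations. For a flow with a Prandtl boundary layer, the energy method requires $\delta\lesssim\nu^{3/4}$. We prove that, if the layer stays attached, a fixed fraction of it can be left unobserved: $\delta=c\,\nu^{1/2}$ suffices. The nudging parameter must be large, the interior mesh fine, and the initial error smaller than an explicit power of $\nu$. The error then decays exponentially at a rate independent of $\nu$. This follows from a criterion for unsteady, non-parallel flows along curved walls that allows the Reynolds number of the unobserved layer to be arbitrarily large. Under the same kind of restrictions, the criterion gives $\delta=c\,\nu^{1/3}$ for steady flows bounded in $C^2$, and a width independent of $\nu$ for channel shear flows with nonzero wall shear. Examples in a periodic channel show that the exponents $1/2$ and $1/3$ are optimal in their classes. In these examples synchronization fails for generic initial data and every nudging parameter, even with complete interior data.
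\end{abstract}

\maketitle

\section{Introduction}

Data assimilation compensates for an unknown initial state by feeding measurements into a model. In wall-bounded flow, the velocity is hardest to measure next to the wall, where its gradient is largest. It is therefore useful to know how much of this region the model can reconstruct by itself.

Let $\bu$ solve the two-dimensional Navier--Stokes equations (NSE)
\begin{equation}\label{NSE}
\partial_t\bu+\bu\cdot\nabla\bu-\nu\Delta\bu+\nabla p=\bff,\qquad \nabla\cdot\bu=0,\qquad \bu|_{\partial\Omega}=0 .
\end{equation}
Write $\Omega_\delta$ for the set of points within distance $\delta$ of $\partial\Omega$, and $\Omega_0=\Omega\setminus\overline{\Omega_\delta}$. Observations of resolution $H$ are taken in $\Omega_0$ only and are represented by an operator $I_H$. The interior version of the nudging algorithm of Azouani, Olson and Titi \cite{AOT} is
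\begin{equation}\label{DA}
\partial_t\bv+\bv\cdot\nabla\bv-\nu\Delta\bv+\nabla q=\bff+\mu I_H(\bu-\bv),\qquad \nabla\cdot\bv=0,\qquad \bv|_{\partial\Omega}=0,
\end{equation}
with $\bv(0)=\bv_0$.

Fang and Pakzad \cite{FP} proved that $\bv$ converges to $\bu$ if $\delta\lesssim H\lesssim(\nu/\mu)^{1/2}$ and $\mu\gtrsim\nu G^2$, where $G$ is the Grashof number. Their computations synchronize across much wider layers. They suggested that, in the absence of separation, the Prandtl layer of thickness $\nu^{1/2}$ is slaved to the interior flow. They also asked whether the scale $\nu^{1/2}$ is sharp.

Their theorem does not reach this scale for a flow that has a Prandtl layer. Such a flow has $\|\nabla\bu\|_{L^2}^2\gtrsim\nu^{-1/2}$. This forces $G\gtrsim\nu^{-5/4}$, and so $\delta\lesssim\nu^{5/4}$. No argument based on the decrease of the error energy can pass $\delta\sim\nu^{3/4}$ (Remark~\ref{re:energy}). The reason is that at $\delta\sim\nu^{1/2}$ the unobserved layer has Reynolds number of order $\nu^{-1/2}$.

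\subsection*{Results in this paper}
Theorem~\ref{thm:main} shows that large shear in the layer does not prevent synchronization. It asks that the velocity profile be nearly linear across the layer and vary slowly along the wall and in time, and that the curvature of the wall be small on the scale of the layer. Then, for $\mu$ large and $H$ small, every solution of \eqref{DA} that starts close enough to $\bu$ converges to it exponentially. We obtain the following widths.
\begin{enumerate}
\item For attached Prandtl layers, steady or not, in any smooth domain: $\delta=c\,\nu^{1/2}$. Here we need $\mu\gtrsim\nu^{-1}$, $\mu H^2\lesssim\nu$ and an initial error $\lesssim\nu^{7/4}$ (Corollary~\ref{cor:prandtl}).
\item For flows bounded in $C^2$ that are steady, or whose force is curl-free in the layer: $\delta=c\,\nu^{1/3}$. Separation is allowed (Corollary~\ref{cor:smooth}).
\item For channel flows that are $O(\nu)$-close in $C^1$, near the walls, to a shear flow with nonzero wall shear: $\delta=c$ (Corollary~\ref{cor:shear}).
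\end{enumerate}
Theorem~\ref{thm:fail} shows that the exponents in (1) and (2) cannot be improved. Thus, for attached boundary layers, $\nu^{1/2}$ is the exact order of the widest layer across which interior nudging is guaranteed to be stable.

Unlike the theorem in \cite{FP}, our convergence results do not allow an arbitrary $\bv_0$. For sufficiently smooth flows, an admissible $\bv_0$ can be computed from the interior data alone. This works in case (2), and in case (1) with an arbitrarily small loss in the exponent (Proposition~\ref{prop:init} and Remark~\ref{re:init}).

\subsection{Local data assimilation and hydrodynamic stability}
Before \cite{FP}, Biswas, Bradshaw and Jolly \cite[Theorem 2.2]{BBJ} proved exact synchronization across a wall layer of width of order $G^{-1}$. The complementary problem of nudging with boundary observations is studied in \cite{DP}. Simulations of three-dimensional channel turbulence by Wang and Zaki \cite{WZ} give a critical width of about thirty wall units. In case (1) the width in wall units is of order $\nu^{-1/4}$, and so is unbounded.

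The mechanism behind our result is the stability of plane Couette flow at all Reynolds numbers, due to Romanov \cite{Rom} after work of Wasow \cite{Was}. Resolvent estimates with no-slip walls were proved by Chen, Li, Wei and Zhang \cite{CLWZ} for Couette flow, and in \cite{AH,CWZ} for nearby and monotone profiles. Section~\ref{sec:frozen} follows the strategy of \cite{CLWZ}, which splits the vorticity into a Dirichlet part and two Airy wall modes. We give a full proof because we need arbitrarily long waves and nonzero boundary data.

Those works concern parallel flows between rigid walls. The main new step here is Proposition~\ref{prop:stress}, a bound for the Reynolds stress of the error in a non-parallel, unsteady layer with one open side. Its proof uses a phase-space localization of the type introduced by Beals and Fefferman \cite{BF}. Without nudging, Prandtl layers are in general unstable \cite{Gre,GGN}, and stability results such as \cite{GMM} hold for a finite time in Gevrey classes.

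\subsection*{Organization of this paper}
Section~\ref{sec:prelim} fixes the setting and lists the results we quote. Section~\ref{sec:frozen} treats a frozen profile. The main theorem is stated and proved in Section~\ref{sec:main}. Sections~\ref{sec:I} and~\ref{sec:II} apply it, Section~\ref{sec:III} gives the counterexamples, and Section~\ref{sec:disc} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

The domain $\Omega$ is either a smooth bounded domain in $\R^2$ or the periodic channel $(\R/\mathbb Z)\times(0,1)$. Let $\bV$ be the space of divergence-free fields in $H_0^1(\Omega)^2$. The symbol $\|\cdot\|$ denotes an $L^2$ norm. In Sections~\ref{sec:prelim}--\ref{sec:main}, $A\lesssim B$ means $A\le CB$ with an absolute constant $C$. We put $\jp{k}=1+|k|$.

Parametrize each component of $\partial\Omega$ by arclength $x\mapsto\gamma(x)$. Let $\bt$ be the tangent and $\bn$ the inner normal, with $(\bt,\bn)$ positively oriented and $\bt'=\kappa\bn$. Fix $d_\Omega>0$ so that $(x,y)\mapsto\gamma(x)+y\bn(x)$, $0\le y\le d_\Omega$, gives coordinates on disjoint collars. The Jacobian is $J=1-\kappa y$. Set
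\[
\varkappa=\max\{\sup|\kappa|,\ \sup|\kappa'|^{1/2}\}.
\]

The operator $I_H$ restricts a field to $\Omega_0$, applies an orthogonal projection in $L^2(\Omega_0)^2$, and extends the result by zero. We assume
\begin{equation}\label{IH}
\|\bw-I_H\bw\|_{L^2(\Omega_0)}\le C_1H\|\nabla\bw\|,\qquad \bw\in\bV .
\end{equation}
Examples are averages over the cells of a regular mesh, and complete data, $I_H=\mathbf 1_{\Omega_0}$. If $4C_1^2\mu H^2\le\nu$, then
\begin{equation}\label{coerc}
\nu\|\nabla\bw\|^2+\mu(I_H\bw,\bw)\ge\tfrac34\nu\|\nabla\bw\|^2+\mu\|\bw\|_{L^2(\Omega_0)}^2 .
\end{equation}
The error $\be=\bu-\bv$ solves
\begin{equation}\label{err}
\partial_t\be+\bu\cdot\nabla\be+\be\cdot\nabla\bu-\nu\Delta\be+\mu I_H\be+\nabla\pi=\be\cdot\nabla\be .
\end{equation}
As for the 2D NSE, this equation has a unique global weak solution.

We need two facts about Couette flow. They are due to Romanov \cite{Rom}; for the second, see also \cite{Was} and the section on the Airy function in \cite{CLWZ}. Write $\Delta_k=\partial_y^2-k^2$.

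\begin{thm}\label{thm:rom}
There is $c_0>0$ with the following properties.
\begin{enumerate}
\item[(a)] If $\alpha>0$, $k\neq0$, and $(p+i\alpha y)\Delta_k\psi=\Delta_k^2\psi$ has a nonzero solution in $H_0^2(0,1)$, then $\Rea p\le-c_0$.
\item[(b)] The function $A_0(\xi)=\int_{e^{i\pi/6}\xi}^{\infty}\operatorname{Ai}(s)\,ds$ has no zeros in $\Ima\xi\le0$. In this half-plane,
\[
\Rea\frac{A_0'(\xi)}{A_0(\xi)}\le-c_0\jp{\xi}^{1/2},\qquad \Big|\frac{A_0'(\xi)}{A_0(\xi)}\Big|\le c_0^{-1}\jp{\xi}^{1/2}.
\]
\end{enumerate}
\end{thm}

Let $\T$ be a circle of any length. For $K\in2^{\mathbb Z}$, let $\Pi_K$ be the Fourier multiplier with symbol $\pi_0(k/K)$. Here $\pi_0$ is smooth, real, even and supported in $\frac12\le|k|\le2$, and $\sum_K\pi_0(k/K)^2=1$ for $k\ne0$.

\begin{prop}
Let $a$ and $\varrho\ge0$ be Lipschitz functions on $\T$. Let $\eta$ be a fixed Schwartz function and $\eta_K=K\eta(K\,\cdot)$. Then
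\begin{align}
\sum_K\|[\Pi_K,a]\partial_xf\|^2&\lesssim\|a'\|_{L^\infty}^2\|f\|^2,\label{comm}\\
\int\varrho\,|\eta_K*f|^2&\lesssim\int\big(\varrho+K^{-1}\|\varrho'\|_{L^\infty}\big)|f|^2 .\label{bern}
\end{align}
\end{prop}

\begin{proof}
The commutator theorem of Calder\'on and Coifman--Meyer \cite{CM,Tay} gives $\|[Q,a]f\|\le C\|a'\|_{L^\infty}\|f\|$ for a multiplier $Q$ whose symbol satisfies $|q^{(j)}(k)|\le C_j|k|^{1-j}$ for all $j$. By scaling, $C$ does not depend on the length of $\T$. Take $Q=M\partial_x$ with $M=\sum_K\pm\Pi_K$. Since $[M,a]\partial_xf=[Q,a]f-M(a'f)$, averaging over the signs gives \eqref{comm}. For \eqref{bern}, use $|\eta_K*f|^2\lesssim|\eta_K|*|f|^2$ and Fubini's theorem.
\end{proof}

\section{The Frozen Layer Problem}\label{sec:frozen}

In this section all functions are complex valued and defined on $(0,1)$. Put
\[
\nabla_k\psi=(ik\psi,\psi'),\qquad |\psi|_1=\|\nabla_k\psi\|,\qquad |\psi|_2=\|\Delta_k\psi\| .
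\]
Let $|\cdot|_{-j}$ be the norm dual to $|\cdot|_j$ on $H_0^j$. On $H_0^2$ we have $|\psi|_2\gtrsim\jp k|\psi|_1$. Consider a real profile $V$ with
\begin{equation}\label{V}
V(0)=0,\qquad V'(0)=1,\qquad |V''|+|V'''|\le\theta\le\tfrac12 .
\end{equation}
For $\alpha>0$ and $k,\lambda\in\R$, the Orr--Sommerfeld operator is
\[
\cO\psi=i(\lambda+\alpha V)\Delta_k\psi-i\alpha V''\psi-\Delta_k^2\psi .
\]

\begin{prop}\label{prop:OS}
Let $\theta$ be smaller than an absolute constant. Suppose that $\psi\in H^2$, $\psi(0)=\psi'(0)=0$, and $\cO\psi=g_0+\lambda g_1+g_2$. Then
\begin{align*}
|\psi|_1\lesssim{}&\alpha^{-1/2}|g_0|_{-1}+\jp\alpha^{1/2}|g_1|_{-1}+|g_2|_{-2}\\
&+\big(\jp k^{1/2}+\alpha^{1/2}\jp k^{-1}\big)|\psi(1)|+\jp k^{-1/2}|\psi'(1)| .
\end{align*}
\end{prop}

The proof uses two lemmas, in which $\alpha\ge1$. Put
\[
\ell=\alpha^{-1/3},\qquad c=-\lambda/\alpha,\qquad \cA=i(V-c)-\ell^3\Delta_k .
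\]
Let $\cA^{-1}:H^{-1}\to H^1_0$ be the Dirichlet inverse. It is symmetric for the bilinear pairing $\int fg$.

\begin{lem}\label{lem:dir}
For $g\in H^{-1}$, $f\in L^2$ and $\phi\in H_0^1$,
\begin{gather*}
|\cA^{-1}g|_{-1}+\ell^{1/2}\|\cA^{-1}g\|_{L^1}\lesssim\ell^{-3/2}|g|_{-1},\\
\ell^{1/2}\|\cA^{-1}f\|_{L^1}\lesssim\|f\|,\qquad |\cA^{-1}\phi|_{-1}\lesssim\|\phi'\| .
\end{gather*}
\end{lem}

\begin{proof}
Let $\zeta=\cA^{-1}f$, and set $A=\|(V-c)\zeta\|$, $B=\ell^2|\zeta|_1$, $Z=\ell\|\zeta\|$. Test the equation with $\bar\zeta$ and take the real part. Test it with $(V-c)\bar\zeta$ and take the imaginary part. Finally, integrate $\int V'|\zeta|^2$ by parts. These three steps give
\[
B^2\le\|f\|Z,\qquad A^2\le\|f\|A+2BZ,\qquad Z^2\le4AB .
\]
Hence $Z^2\lesssim\|f\|^{3/2}Z^{1/2}+\|f\|^{3/4}Z^{5/4}$, and so $A+B+Z\lesssim\|f\|$. With $\rho=|\ell+i(V-c)|$, this estimate and its duals read
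\begin{equation}\label{D1}
\|\rho\cA^{-1}f\|+\ell^2|\cA^{-1}f|_1\lesssim\|f\|,\qquad \|\cA^{-1}f\|\lesssim\|f/\rho\|,\qquad \|\cA^{-1}g\|\lesssim\ell^{-2}|g|_{-1}.
\end{equation}
Since $\|\rho^{-1}\|\lesssim\ell^{-1/2}$, both $L^1$ bounds follow.

Now let $\zeta=\cA^{-1}\phi$ and $\varphi\in H_0^1$. Put $r=(\ell+\ell^3k^2+i(V-c))^{-1}$. Testing with $r\varphi$ gives
\[
\int\zeta\varphi=\int r\phi\varphi+\ell\int\zeta r\varphi-\ell^3\int\zeta'(r\varphi)' .
\]
We have $r=i(\log r)'/V'$. After subtraction of a suitable constant, $\log r$ is bounded in $L^2$ uniformly in all parameters. Integration by parts therefore bounds the first integral on the right by $C\|\phi'\|\|\varphi'\|$. Next, $|r|\le\rho^{-1}$ gives $\|r\varphi\|\lesssim\ell^{-1/2}\|\varphi'\|$ and $\|(r\varphi)'\|\lesssim\ell^{-3/2}\|\varphi'\|$. Also $\|\zeta\|\lesssim\ell^{-1/2}\|\phi'\|$ by \eqref{D1}. Thus
\[
\Big|\int\zeta\varphi\Big|\lesssim\big(\|\phi'\|+\ell^{3/2}\|\zeta'\|\big)\|\varphi'\| .
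\]
Take $\varphi=\bar\phi$ and use $\ell^3|\zeta|_1^2=\Rea\int\zeta\bar\phi$. This gives $\ell^{3/2}|\cA^{-1}\phi|_1\lesssim\|\phi'\|$. Inserting it in the last display yields the bound for $|\cA^{-1}\phi|_{-1}$. By duality it also yields the bound for $|\cA^{-1}g|_{-1}$.
\end{proof}

Let $h_1(y)=\sinh(ky)/\sinh k$, with $h_1=y$ if $k=0$, and let $h_0(y)=h_1(1-y)$. By convexity, $0\le h_1\le y$ and $h_0\ge1-\jp ky$. Put $M_j(\zeta)=\int\zeta h_j$.

\begin{lem}\label{lem:wall}
There is an absolute constant $N\ge1$ such that, if $\alpha\ge1$ and $\alpha+|k|+|\lambda|\ge N$, every solution of $\cA\zeta=0$ satisfies
\[
|\zeta|_{-1}\lesssim(\alpha^{1/3}+|k|)^{-1/2}\big(|M_0(\zeta)|+|M_1(\zeta)|\big).
\]
\end{lem}

\begin{proof}
Let $\xi_0=\alpha^{-2/3}(\lambda-ik^2)$ and $w(y)=A_0(\xi_0+\alpha^{1/3}y)/A_0(\xi_0)$. By Airy's equation, $\Delta_kw'=i(\lambda+\alpha y)w'$. By Theorem~\ref{thm:rom}(b), both $-\Rea(w'/w)$ and $|w'/w|$ are comparable to $\alpha^{1/3}+|k|+|\lambda+\alpha y|^{1/2}$. Moreover $\int_0^y|\lambda+\alpha s|^{1/2}ds\gtrsim|\lambda|^{1/2}y$. So, for a small absolute constant $c_1$,
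\[
|w|\le e^{-\beta_0y},\qquad |w'|\lesssim\beta_0e^{-\beta_0y/2},\qquad\text{where }\ \beta_j=c_1\big(\alpha^{1/3}+|k|+|\lambda+\alpha V(j)|^{1/2}\big).
\]
Both $\beta_0$ and $\beta_1$ tend to infinity with $\alpha+|k|+|\lambda|$.

We have $\cA w'=i(V-y)w'$, whose $L^2$ norm is $\lesssim\beta_0^{-3/2}$. The function
\[
\zeta_0=-w'+\cA^{-1}\big(i(V-y)w'\big)
\]
solves $\cA\zeta_0=0$. By Lemma~\ref{lem:dir}, its second term has $L^1$ norm $\lesssim\ell^{-1/2}\beta_0^{-3/2}\lesssim\beta_0^{-1}$. Therefore
\[
|\zeta_0|_{-1}\lesssim\|w\|+\beta_0^{-1}\lesssim\beta_0^{-1/2},\qquad |M_1(\zeta_0)|\lesssim\beta_0^{-1}.
\]
Since $\beta_0\gtrsim\jp k$, we also have
\[
|M_0(-w')|=\Big|1+\int wh_0'\Big|\ge1-\int e^{-\beta_0y}|h_0'|=\beta_0\int e^{-\beta_0y}h_0\gtrsim1 .
\]
Hence $|M_0(\zeta_0)|\gtrsim1$ when $N$ is large.

At $y=1$, use the tangent line to $V$, reflect $y\mapsto1-y$, and take complex conjugates. The same construction gives a solution $\zeta_1$ with $|\zeta_1|_{-1}\lesssim\beta_1^{-1/2}$, $|M_0(\zeta_1)|\lesssim\beta_1^{-1}$ and $|M_1(\zeta_1)|\gtrsim1$. For large $N$ the matrix $(M_i(\zeta_j))$ has a uniformly bounded inverse. In particular $\zeta_0,\zeta_1$ form a basis of solutions, and the lemma follows.
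\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:OS}]
\emph{Step 1: the parameters of Lemma~\ref{lem:wall}.} We claim that if $\psi\in H^2\cap H_0^1$ and $\cO\psi=g\in H^{-1}$, then
\begin{equation}\label{slip}
|\psi|_1\lesssim\alpha^{-1/2}|g|_{-1}+\jp k^{-1/2}\big(|\psi'(0)|+|\psi'(1)|\big).
\end{equation}
The function $\zeta=\Delta_k\psi$ satisfies $\cA\zeta=g/\alpha+iV''\psi$. It has $|\zeta|_{-1}=|\psi|_1$, $M_0(\zeta)=-\psi'(0)$ and $M_1(\zeta)=\psi'(1)$. By Lemma~\ref{lem:dir}, $\zeta^D=\cA^{-1}(g/\alpha+iV''\psi)$ obeys
\[
|\zeta^D|_{-1}+\ell^{1/2}\|\zeta^D\|_{L^1}\lesssim\alpha^{-1/2}|g|_{-1}+\theta|\psi|_1 .
\]
Apply Lemma~\ref{lem:wall} to $\zeta-\zeta^D$, using $|M_j(\zeta^D)|\le\|\zeta^D\|_{L^1}$. Absorbing $\theta|\psi|_1$ gives \eqref{slip}.

\emph{Step 2: the other parameters.} Here $\alpha\le N$, and we claim that
\begin{equation}\label{bounded}
|\psi|_2\lesssim|\cO\psi|_{-2}\qquad\text{for }\psi\in H_0^2 .
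\end{equation}
For all parameters and all $\psi\in H_0^2$,
\begin{equation}\label{OSenergy}
-\langle\cO\psi,\bar\psi\rangle=|\psi|_2^2+i\int(\lambda+\alpha V)|\nabla_k\psi|^2-i\alpha\int V'\psi\bar\psi' .
\end{equation}
If $\alpha\le1$, the last term has modulus at most $2\pi^{-3}|\psi|_2^2$, and \eqref{bounded} follows.

The remaining parameters lie in the compact set $1\le\alpha\le N$, $|k|,|\lambda|\le N$. The operator $\cO:H_0^2\to H^{-2}$ is Fredholm of index zero and depends continuously on the parameters. For $V=y$ and $k\ne0$ it is injective by Theorem~\ref{thm:rom}(a). The bound $\Rea p\le-c_0$ persists at $k=0$, because isolated eigenvalues move continuously with $k$. Compactness gives \eqref{bounded} for $V=y$. It extends to \eqref{V} when $\theta$ is small.

\emph{Step 3: zero boundary data.} By Steps 1 and 2, $\cO:H_0^2\to H^{-2}$ is always invertible, and
\[
|\cO^{-1}g|_1\lesssim\jp\alpha^{-1/2}|g|_{-1}.
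\]
The imaginary part of \eqref{OSenergy} then gives
\begin{equation}\label{time}
|\lambda|\,|\cO^{-1}g|_1\lesssim\alpha|\cO^{-1}g|_1+|g|_{-1}\lesssim\jp\alpha^{1/2}|g|_{-1}.
\end{equation}
By \eqref{OSenergy}, the form of $-(\cO+2\alpha\Delta_k)$ has real part at least $|\psi|_2^2+\alpha|\psi|_1^2$. So $\tilde\psi=(\cO+2\alpha\Delta_k)^{-1}g$ satisfies $\jp\alpha^{1/2}|\tilde\psi|_1\lesssim|g|_{-2}$. Since $\cO^{-1}g=\tilde\psi+2\alpha\cO^{-1}\Delta_k\tilde\psi$, we get $|\cO^{-1}g|_1\lesssim|g|_{-2}$. This accounts for $g_0$, $g_1$ and $g_2$.

\emph{Step 4: boundary data.} By linearity we may assume $\cO\psi=0$. Put $a=\psi(1)$, $b=\psi'(1)$ and $B=\jp k^{1/2}|a|+\jp k^{-1/2}|b|$.

In the case of Step 1, apply \eqref{slip} to $\psi-ah_1$. The source is $i\alpha aV''h_1$, whose $|\cdot|_{-1}$ norm is $\lesssim\alpha\jp k^{-1}|a|$. Also $|h_1'|\le\jp k$ and $|h_1|_1\lesssim\jp k^{1/2}$. This gives the stated bound.

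In the case of Step 2, let $\Psi=(a+b(y-1))\,\eta(\jp k(1-y))$, where $\eta\in C_c^\infty(-\frac12,\frac12)$ equals $1$ near $0$. Then $|\Psi|_1+\jp k^{-1}|\Psi|_2\lesssim B$. Since $\alpha\le N$, we have $\cO\Psi=i\lambda\Delta_k\Psi+g$ with $|g|_{-2}\lesssim\jp kB$. Now \eqref{time} and \eqref{bounded} give $|\psi-\Psi|_1\lesssim B$.
\end{proof}

\section{Rigorous Analysis: Synchronization Across the Layer}\label{sec:main}

\begin{thm}\label{thm:main}
There are absolute constants $\theta,c_*,C_*>0$ with the following property. Let $\bu$ solve \eqref{NSE} with $\nabla\bu\in L^\infty(\Omega\times(0,\infty))$. Let $2\delta\le d_\Omega$, and set
\[
R=\max\big\{1,\ \delta^2\|\nabla\bu\|_{L^\infty}/\nu\big\}.
\]
Suppose that there is a scalar profile $U(x,y,t)$ with $U(x,0,t)=0$ and wall shear $S(x,t)=U_y(x,0,t)$ such that, on $\Omega_\delta\times(0,\infty)$,
\begin{gather}
\delta|U_{yy}|+\delta^2|U_{yyy}|\le\theta|S|,\label{A1}\\
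\delta|U_{xy}|\le\theta\frac{\nu}{\delta^2},\qquad |U_{ty}|\le\theta\frac{\nu}{\delta^2}\Big(|S|+\frac{\nu}{\delta^2}\Big),\label{A2}\\
|\nabla(\bu-U\bt)|\le\theta\frac{\nu}{\delta^2},\qquad \varkappa\,\delta R\le\theta .\label{A3}
\end{gather}
Let $\bv$ solve \eqref{DA}. Then
\[
\|\bu(t)-\bv(t)\|\le C_*R^{1/2}e^{-\theta\nu t/\delta^2}\|\bu(0)-\bv_0\|\qquad\text{for all }t\ge0,
\]
provided that
\begin{equation}\label{param}
\mu\ge\frac{R^2\nu}{\theta^2\delta^2},\qquad 4C_1^2\mu H^2\le\nu,\qquad \|\bu(0)-\bv_0\|\le c_*\nu R^{-3/2}.
\end{equation}
\end{thm}

\begin{re}
The number $R$ bounds the Reynolds number of the layer, and $\nu/\delta^2$ is the viscous decay rate of the layer. The energy method needs all of the strain in the layer to be at most of order $\nu/\delta^2$. Conditions \eqref{A1}--\eqref{A3} exempt the shear $U_y$ from this requirement. The wall shear may change sign, and derivatives may be understood weakly.
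\end{re}

We measure length in units of $\delta$, time in units of $\delta^2/\nu$, and velocity in units of $\nu/\delta$. This divides spatial $L^2$ norms of velocities by $\nu$ and reduces the theorem to $\nu=\delta=1$. Extend $U$ to $t<0$ by its value at $t=0$. Then
\begin{equation}\label{Us}
|U_{yy}|+|U_{yyy}|\le\theta|S|,\quad |U_x|,|U_{xy}|\le\theta,\quad |U_t|,|U_{ty}|\le\theta\jp S,\quad |S|\le2R,
\end{equation}
and $|\kappa|,|\kappa'|\le\theta/R$. We take $\theta\le1/16$. Implicit constants do not depend on $\theta$ until we fix it.

\subsection*{The Reynolds stress in a flat layer}
Here functions are defined for $(x,y,t)\in\T\times(0,1)\times\R$, and $\nabla=(\partial_x,\partial_y)$. Norms and integrals are over all variables unless shown otherwise. The linearized equation for a stream function has the weak form
\begin{gather*}
\cL_U(\psi,\varphi)=\int\big(-\nabla\psi\cdot\nabla\varphi_t+\Delta\psi\,\Delta\varphi\big)+b_U(\psi,\varphi),\\
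b_U(\psi,\varphi)=\int\big(U\nabla\psi_x\cdot\nabla\varphi-U_y\psi_x\varphi_y\big).
\end{gather*}

\begin{prop}\label{prop:stress}
Let $U$ satisfy \eqref{Us} with $\theta$ small. Let $\psi\in L^2(\R;H^2)$ satisfy $\psi=\psi_y=0$ at $y=0$, and denote by $a,b$ the traces of $\psi,\psi_y$ at $y=1$. Suppose that
\begin{equation}\label{flat}
\cL_U(\psi,\varphi)=\int\big(f_0\cdot\nabla\varphi+f_1\cdot\nabla\varphi_t+f_2:\nabla^2\varphi\big)\qquad\text{for all }\varphi\in H^1(\R;H_0^2).
\end{equation}
Then
\[
\int_\R\Big|\iint U_y\psi_x\psi_y\,dx\,dy\Big|\,dt\lesssim\theta^{1/2}\|\nabla^2\psi\|^2+\mathcal E,
\]
where
\[
\mathcal E=\|f_0\|^2+R^2\|\jp{\partial_x}f_1\|^2+\frac{R^2}{\theta}\|f_2\|^2+R\big(\|a_x\|^2+\|b\|^2\big)+\frac{R^2}{\theta}\|\jp{\partial_x}^{-1}a_x\|^2 .
\]
\end{prop}

\begin{proof}
By Poincar\'e's inequality in $y$, $\|\psi\|+\|\nabla\psi\|+\|a\|\lesssim\|\nabla^2\psi\|$. Put
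\[
\psi_K=\Pi_K\psi,\qquad X^2=\sum_KK\int|S|\,|\nabla\psi_K|^2<\infty .
\]

\emph{Step 1: reduction to $X$.} Expand the $x$-integral of $(U_y\psi_x)\psi_y$ using $\sum_K\Pi_K^2$. The $x$-mean of $U_y\psi_x$ equals that of $-U_{xy}\psi$, and
\[
\Pi_K(U_y\psi_x)=U_y\partial_x\psi_K+[\Pi_K,U_y]\psi_x .
\]
By \eqref{comm}, the quantity to be estimated is at most a constant times
\[
\theta\|\nabla^2\psi\|^2+\sum_K\int|S|\big(K^{-1}|\partial_x\psi_K|^2+K|\partial_y\psi_K|^2\big).
\]
By \eqref{bern} with $\varrho=|S|$ and Poincar\'e's inequality in $y$,
\[
K^{-1}\int|S||\partial_x\psi_K|^2\lesssim\int(K|S|+\theta)|\partial_y\psi_K|^2 .
\]
It therefore suffices to prove
\begin{equation}\label{X}
X^2\lesssim\theta^{1/2}\|\nabla^2\psi\|^2+\mathcal E .
\end{equation}
For $K>R/\theta$ we have $K|S|\le2\theta K^2$, so these frequencies contribute $\lesssim\theta\|\nabla^2\psi\|^2$. From now on $K\le R/\theta$.

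The function $\psi_K$ satisfies \eqref{flat} with sources $f_{1,K}=\Pi_Kf_1$, $f_{2,K}=\Pi_Kf_2$ and
\[
f_{0,K}=\Pi_Kf_0-[\Pi_K,U]\nabla\psi_x+\big(0,[\Pi_K,U_y]\psi_x\big).
\]
By \eqref{comm},
\begin{equation}\label{f0K}
\sum_K\|f_{0,K}\|^2\lesssim\|f_0\|^2+\theta^2\|\nabla^2\psi\|^2 .
\end{equation}
Define
\[
\sigma=1+K\jp S,\qquad E=\jp K|\psi_K|+|\nabla\psi_K|+K^{-1}\big(|\partial_x\psi_K|+|\partial_x\nabla\psi_K|\big).
\]
Then $|\sigma_x|\le\theta K$ and $|\sigma_t|\le\theta\sigma$. On the frequency support of $\psi_K$, both $K^{-1}\partial_x$ and its inverse are convolutions as in \eqref{bern}. Together with Poincar\'e's inequality in $y$, this gives
\begin{equation}\label{E}
\|E\|\lesssim\|\nabla\psi_K\|,\qquad \int\sigma E^2\lesssim\int\sigma|\nabla\psi_K|^2 .
\end{equation}

\emph{Step 2: freezing the profile.} Regard all functions as periodic in $x\in\R$. Fix $(x_0,t_0)$, and let $U_0(y)$, $S_0$, $\sigma_0$ be the values of $U$, $S$, $\sigma$ there. Choose the length and time scales
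\[
L=K^{-1}(\sigma_0/\theta)^{1/2},\qquad T=(\theta\sigma_0)^{-1/2}.
\]
They satisfy $KL\ge4$, $\theta T\le1$ and
\begin{equation}\label{scales}
\frac{|S_0|}{L}\le\frac{\sigma_0}{KL}=\frac1T=\theta KL=\theta\sigma_0T=(\theta\sigma_0)^{1/2},\qquad \frac{\sigma_0}{L^2}=\theta K^2 .
\end{equation}
Let $\chi_1$ be a real Schwartz function with Fourier support in $[-1,1]$. Let $\chi_2\in C_c^\infty(-1,1)$ be real, and assume $\chi_1(0)=\chi_2(0)=1$. Put
\[
\chi=\chi_1\Big(\frac{x-x_0}L\Big)\chi_2\Big(\frac{t-t_0}T\Big),\qquad W=\Big\langle\frac{x-x_0}L\Big\rangle^{-3}\mathbf 1_{|t-t_0|\le T}.
\]
The function $\chi\psi_K$ has $x$-frequencies in $K/4\le|k|\le4K$. The frozen form $\cL_{U_0}$ does not mix frequencies, so we need only test functions $\varphi$ in this band. For these, $K\|\varphi\|\lesssim\|\nabla\varphi\|$ and $K\|\nabla\varphi\|\lesssim\|\nabla^2\varphi\|$.

The difference $\cL_{U_0}(\chi\psi_K,\varphi)-\cL_U(\psi_K,\chi\varphi)$ has four parts. In listing them we write $\psi$ for $\psi_K$.

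(i) The time derivative contributes
\[
\int\big(\chi_t\nabla\psi\cdot\nabla\varphi+\chi_{xt}\psi_x\varphi\big)+\int\chi_x\big(\psi_x\varphi_t-\psi\varphi_{xt}\big).
\]
These two integrals are $\lesssim T^{-1}\|WE\|\|\nabla\varphi\|$ and $\lesssim(KL)^{-1}\|WE\|\|\nabla\varphi_t\|$, respectively.

(ii) The commutator $b_{U_0}(\chi\psi,\varphi)-b_{U_0}(\psi,\chi\varphi)$ equals
\[
\int U_0\big(\chi_x\nabla\psi\cdot\nabla\varphi+(\chi_x\psi)_x\varphi_x-\chi_x\psi_{xx}\varphi\big)-\int U_0'\chi_x\psi\varphi_y .
\]
It is $\lesssim|S_0|L^{-1}\|WE\|\|\nabla\varphi\|$.

(iii) For $|t-t_0|\le T$, integrating \eqref{Us} first in $t$ and then in $x$ gives
\[
|U-U_0|+|U_y-U_0'|\lesssim\theta\jp{S_0}T+\theta|x-x_0| .
\]
Hence $|b_{U_0-U}(\psi,\chi\varphi)|\lesssim(\theta\sigma_0T+\theta KL)\|WE\|\|\nabla\varphi\|$.

(iv) After one integration by parts, the viscous term contributes
\[
\int(2\chi_x\psi_x+\chi_{xx}\psi)\Delta\varphi+\int\nabla\psi\cdot\nabla(2\chi_x\varphi_x+\chi_{xx}\varphi).
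\]
It is $\lesssim L^{-1}\|WE\|\|\nabla^2\varphi\|$.

Add the equation for $\psi_K$ tested with $\chi\varphi$. We find that $\cL_{U_0}(\chi\psi_K,\cdot)$ is a sum of three functionals, bounded by $m_0\|\nabla\varphi\|$, $m_1\|\nabla\varphi_t\|$ and $m_2\|\nabla^2\varphi\|$, where
\begin{align*}
m_0&\lesssim(\theta\sigma_0)^{1/2}\|WE\|+\|Wf_{0,K}\|+T^{-1}\|Wf_{1,K}\|,\\
m_1&\lesssim(KL)^{-1}\|WE\|+\|Wf_{1,K}\|,\\
m_2&\lesssim L^{-1}\|WE\|+\|Wf_{2,K}\| .
\end{align*}
Suppose $S_0\ne0$ and take the Fourier transform in $(x,t)$. The frozen operator becomes $-\cO$, with $V=U_0/S_0$ and $\alpha=|S_0k|$, after complex conjugation if $S_0k<0$. Square the estimate of Proposition~\ref{prop:OS}, multiply by $\alpha$, and use Plancherel's theorem. Since $\jp\alpha\lesssim\sigma_0$ and $\alpha\lesssim RK$, we obtain
\[
K|S_0|\,\|\nabla(\chi\psi_K)\|^2\lesssim m_0^2+\sigma_0^2m_1^2+\sigma_0m_2^2+\Gamma_K\|W\Pi_Ka\|^2+R\|W\Pi_Kb\|^2,
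\]
where $\Gamma_K=RK\jp K+R^2K^2\jp K^{-2}$. This is trivially true if $S_0=0$.

Now use \eqref{scales}, the bound $K|S_0|\|\chi_x\psi_K\|^2\lesssim\theta\|WE\|^2$, and $\sigma_0\lesssim R\jp K\lesssim R^2/\theta$. The result is
\begin{equation}\label{local}
\begin{split}
K|S_0|\,\|\chi\nabla\psi_K\|^2\lesssim{}&\theta(\sigma_0+K^2)\|WE\|^2+\|Wf_{0,K}\|^2+R^2\jp K^2\|Wf_{1,K}\|^2\\
&+\theta^{-1}R^2\|Wf_{2,K}\|^2+\Gamma_K\|W\Pi_Ka\|^2+R\|W\Pi_Kb\|^2 .
\end{split}
\end{equation}

\emph{Step 3: averaging over the centers.} Let $dm=\theta K\,dx_0\,dt_0$. We claim that at each fixed $(x,t)$,
\begin{equation}\label{avg}
\int_{\R^2}W^2\sigma_0^j\,dm\lesssim\sigma^j\quad(j=0,1),\qquad K|S|\lesssim\int_{\R^2}\chi^2K|S_0|\,dm+\theta^{1/2}\sigma .
\end{equation}
Put $\xi=\theta^{1/2}K(x_0-x)$ and $s=\theta^{1/2}(t_0-t)$. Then $dm=d\xi\,ds$ and
\[
\frac{|x-x_0|}L=\frac{|\xi|}{\sigma_0^{1/2}},\qquad \frac{|t-t_0|}T=|s|\sigma_0^{1/2},\qquad |\partial_\xi\sigma_0|\le\theta^{1/2},\qquad |\partial_s\log\sigma_0|\le\theta^{1/2}.
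\]
On the support of $W$ we have $|s|\le\sigma_0^{-1/2}\le1$. Where $|\xi|\le\sigma$, the numbers $\sigma_0$ and $\sigma$ are comparable, and this region contributes $\lesssim\sigma^j$. Where $|\xi|>\sigma$, we have $\sigma_0\lesssim|\xi|$, so $W^2\sigma_0^j\lesssim|\xi|^{-2}$. This region contributes $\lesssim1$.

For the last claim, restrict the integral to the rectangle $|\xi|\le c_2\sigma^{1/2}$, $|s|\le c_2\sigma^{-1/2}$, with $c_2$ a small absolute constant. There $\chi\ge\frac12$ and $\big|K|S_0|-K|S|\big|=|\sigma_0-\sigma|\lesssim\theta^{1/2}\sigma$. This proves \eqref{avg}.

Integrate \eqref{local} against $dm$ with $x_0$ in one period. By periodicity, we may instead let $x_0$ range over $\R$ and $x$ over one period. By \eqref{avg} and \eqref{E},
\begin{align*}
K\int|S||\nabla\psi_K|^2\lesssim{}&\theta^{1/2}\int(\sigma+K^2)|\nabla\psi_K|^2+\|f_{0,K}\|^2+R^2\jp K^2\|f_{1,K}\|^2\\
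&+\theta^{-1}R^2\|f_{2,K}\|^2+\Gamma_K\|\Pi_Ka\|^2+R\|\Pi_Kb\|^2 .
\end{align*}
Young's inequality gives $\Gamma_K\lesssim\theta+RK^2+\theta^{-1}R^2K^2\jp K^{-2}$. Summing over $K$ and using \eqref{f0K}, we get
\[
X^2\lesssim\theta^{1/2}\big(X^2+\|\nabla^2\psi\|^2\big)+\mathcal E .
\]
For small $\theta$ this is \eqref{X}.
\end{proof}

\subsection*{Coupling the layer to the observed region}
Consider the linear problem
\begin{equation}\label{lin}
\langle\bz_t,\bw\rangle+(\nabla\bz,\nabla\bw)+(\bu\cdot\nabla\bz+\bz\cdot\nabla\bu+\mu I_H\bz-\theta\bz,\bw)=(\bg,\bw)+(\GG,\nabla\bw)
\end{equation}
for all $\bw\in\bV$, where $\bg,\GG\in L^2(\Omega\times(0,\infty))$. Put
\[
\|\bz\|_Y^2=\sup_{t\ge0}\|\bz(t)\|^2+\int_0^\infty\|\nabla\bz(t)\|^2dt .
\]

\begin{prop}\label{prop:lin}
Let $\nu=\delta=1$, and let $\theta$ be a sufficiently small absolute constant. Assume \eqref{A1}--\eqref{A3} and the first two conditions in \eqref{param}. Then the solution of \eqref{lin} satisfies
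\[
\|\bz\|_Y\lesssim R^{1/2}\|\bz(0)\|+\|\bg\|+R\|\GG\| .
\]
\end{prop}

\begin{proof}
\emph{Step 1: an a priori estimate.} Assume first that $\bz$ belongs to
\[
\mathcal W=\{\bz\in L^2(0,\infty;\bV):\ \bz_t\in L^2(0,\infty;\bV'),\ \bz(0)=0\}.
\]
Extend $\bz$, $\bg$ and $\GG$ by zero to $t<0$, and set
\[
D=\int_0^\infty\big(\|\nabla\bz\|^2+\mu\|\bz\|_{L^2(\Omega_0)}^2\big)dt .
\]
Poincar\'e's inequality in the layer gives $\int_0^\infty\|\bz\|^2dt\lesssim D$.

In the collar $0<y<2$ of each boundary component, write $\bz=\psi_y\bt-J^{-1}\psi_x\bn$, with $\psi$ periodic and $\psi=\psi_y=0$ at $y=0$. Squared norms below are summed over the components. We have $\|\nabla^2\psi\|^2\lesssim D$.

Test \eqref{lin} with $\bw=\varphi_y\bt-J^{-1}\varphi_x\bn$, where $\varphi(t)\in H_0^2(\T\times(0,1))$. This field is supported in the layer, so the nudging term vanishes. The other terms are as follows.
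\begin{itemize}
\item We have $(\bz,\bw)=\iint(\nabla\psi+f_1)\cdot\nabla\varphi$, with $f_1=\big((J^{-1}-1)\psi_x,(J-1)\psi_y\big)$.
\item We have $(\nabla\bz,\nabla\bw)=(\curl\bz,\curl\bw)$ and $-\curl\bz=J^{-1}\big((J^{-1}\psi_x)_x+(J\psi_y)_y\big)$. So this term differs from $\iint\Delta\psi\,\Delta\varphi$ by $O(\theta/R)\|\psi\|_{H^2}\|\varphi\|_{H^2}$.
\item The field $\bu-U\bt$ vanishes at the wall, so it and its gradient are $O(\theta)$. The functions $U_x$ and $(|\kappa|+|\kappa'|)(|U|+|U_y|)$ are also $O(\theta)$. Therefore
\[
\bu\cdot\nabla\bz+\bz\cdot\nabla\bu=(U\psi_{xy}-U_y\psi_x)\bt-U\psi_{xx}\bn+O(\theta)\big(|\nabla\psi|+|\nabla^2\psi|\big).
\]
Replacing $J$ by $1$ in the pairing with $\bw$ causes an error of the same size.
\end{itemize}
Hence $\psi$ satisfies \eqref{flat} with
\[
\|f_0\|\lesssim\theta D^{1/2}+\|\bg\|,\qquad \|\jp{\partial_x}f_1\|\lesssim\frac\theta RD^{1/2},\qquad \|f_2\|\lesssim\frac\theta RD^{1/2}+\|\GG\| .
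\]

We estimate the traces from the observed side, $1<y<2$. There $\|\nabla\psi\|^2\lesssim D/\mu$ and $\|\nabla^2\psi\|^2\lesssim D$. Apply the inequality $|h(1)|^2\le\int_1^2(|h|^2+2|h||h'|)\,dy$ to $h=\nabla\psi$ and to $h=\jp{\partial_x}^{-1}\psi_x$. It gives
\[
\|a_x\|^2+\|b\|^2\lesssim\mu^{-1/2}D,\qquad \|\jp{\partial_x}^{-1}a_x\|^2\lesssim\mu^{-1}D .
\]
Since $\mu\ge R^2/\theta^2$, we conclude that $\mathcal E\lesssim\theta D+\|\bg\|^2+\theta^{-1}R^2\|\GG\|^2$.

In the layer,
\[
J\,(\bz\cdot\nabla\bu)\cdot\bz=-U_y\psi_x\psi_y+O(\theta)|\bz|^2 .
\]
In $\Omega_0$ we have $|(\bz\cdot\nabla\bu)\cdot\bz|\le R|\bz|^2\le\theta^2\mu|\bz|^2$. Proposition~\ref{prop:stress} now yields
\[
\int_0^\infty|(\bz\cdot\nabla\bu,\bz)|\,dt\lesssim\theta^{1/2}D+\|\bg\|^2+\theta^{-1}R^2\|\GG\|^2 .
\]
Take $\bw=\bz$ in \eqref{lin} and use \eqref{coerc}. Then
\[
\sup_t\|\bz(t)\|^2+D\lesssim\theta^{1/2}D+\|\bg\|^2+\theta^{-1}R^2\|\GG\|^2+\big(\|\bg\|+\|\GG\|\big)D^{1/2}.
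\]
We now fix $\theta$ so small that the first term on the right is absorbed. This gives
\begin{equation}\label{apriori}
\|\bz\|_Y\lesssim\|\bg\|+R\|\GG\|\qquad\text{for }\bz\in\mathcal W .
\end{equation}

\emph{Step 2: solutions with zero initial value lie in $\mathcal W$.} Step 1 did not use the equation for $\bu$. It used only that $\bu(t)\in\bV$, that $|\nabla\bu|\le R$, and \eqref{A1}--\eqref{A3}. For $0\le s\le1$, the pair $(s\bu,sU)$ has these properties with the same $R$.

Let $\Lambda_s:\mathcal W\to L^2(0,\infty;\bV')$ be the operator on the left of \eqref{lin}, with $s\bu$ in place of $\bu$. It is bounded and affine in $s$. Every element of $L^2(0,\infty;\bV')$ has the form $(\GG,\nabla\,\cdot)$. So \eqref{apriori} and the equation show that $\Lambda_s$ is bounded below uniformly in $s$. The operator $\Lambda_0$ is onto, because its spatial form is coercive by \eqref{coerc}. By the method of continuity, $\Lambda_1$ is onto. Solutions of \eqref{lin} are unique on bounded time intervals, so \eqref{apriori} holds whenever $\bz(0)=0$.

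\emph{Step 3: initial data.} Let $\bz^1$ solve \eqref{lin} with $\bz^1(0)=\bz(0)$, with no sources, and with $-\theta\bz$ replaced by $2R\bz$. The energy identity gives
\[
\|\bz^1\|_Y^2+R\int_0^\infty\|\bz^1\|^2dt\lesssim\|\bz(0)\|^2 .
\]
The difference $\bz-\bz^1$ has zero initial value and sources $\bg+(2R+\theta)\bz^1$ and $\GG$. Apply \eqref{apriori} to it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{err}, the field $\bz=e^{\theta t}\be$ solves \eqref{lin} with $\bg=0$ and $\GG=-e^{-\theta t}\bz\otimes\bz$. Ladyzhenskaya's inequality gives $\|\bz\otimes\tilde\bz\|\lesssim\|\bz\|_Y\|\tilde\bz\|_Y$. By Proposition~\ref{prop:lin}, the equation has the form $\bz=\bz^0+\mathcal B(\bz,\bz)$, with $\mathcal B$ bilinear and
\[
\|\bz^0\|_Y\lesssim R^{1/2}\|\be(0)\|,\qquad \|\mathcal B(\bz,\tilde\bz)\|_Y\lesssim R\|\bz\|_Y\|\tilde\bz\|_Y .
\]
If $R^{3/2}\|\be(0)\|\le c_*$ with $c_*$ small, the contraction principle gives a solution with $\|\bz\|_Y\le2\|\bz^0\|_Y$. By uniqueness for \eqref{err}, this solution is $e^{\theta t}\be$. Undoing the scaling completes the proof.
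\end{proof}

The last condition in \eqref{param} can often be met without measuring anything in the layer.

\begin{prop}\label{prop:init}
Assume the hypotheses of Theorem~\ref{thm:main}, except the condition on $\bv_0$. Let $\bu(0)\in H^m(\Omega)$ with $m\ge2$. Let $\bv_0$ be the field of least $H^m$ norm in $\bV$ with $I_H\bv_0=I_H\bu(0)$. Then
\[
\|\bu(0)-\bv_0\|\le C(\Omega,m)\,\delta^m\|\bu(0)\|_{H^m}.
\]
\end{prop}

\begin{proof}
The field $\be_0=\bu(0)-\bv_0$ is the $H^m$-orthogonal projection of $\bu(0)$ onto the kernel of $I_H$ in $\bV\cap H^m$. So $\|\be_0\|_{H^m}\le\|\bu(0)\|_{H^m}$. By \eqref{param}, $C_1H\le\delta$. Using \eqref{IH}, Poincar\'e's inequality in the layer and interpolation, we get
\[
\|\be_0\|\lesssim\delta\|\nabla\be_0\|\le C(\Omega,m)\,\delta\,\|\be_0\|^{1-1/m}\|\be_0\|_{H^m}^{1/m}.\qedhere
\]
\end{proof}

\section{Case Study I: Attached Prandtl Layers}\label{sec:I}

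From here on the variables are dimensionless, $0<\nu\le1$, and $M\ge1$ does not depend on $\nu$. We say that $\bu$ has an \emph{attached Prandtl layer with constant $M$} if $\|\nabla\bu\|_{L^\infty}\le M\nu^{-1/2}$ and there is a profile $P(x,Y,t)$, $0\le Y\le1$, with $P(x,0,t)=0$, such that for all $t>0$
\begin{gather*}
\big|\nabla\big(\bu-P(x,y/\sqrt\nu,t)\,\bt\big)\big|\le M\qquad\text{for }0<y<\min\{\sqrt\nu,d_\Omega\},\\
|P_{YY}|+|P_{YYY}|+|P_{xY}|+|P_{tY}|\le M,\qquad |P_Y(x,0,t)|\ge M^{-1}.
\end{gather*}
The first condition describes the leading order of a Prandtl expansion, in which the outer flow and the $O(\sqrt\nu)$ correctors have bounded gradients. The last condition says that the wall shear does not vanish. We do not assume that $P$ is concave, or that $\bu$ is a stable solution of \eqref{NSE}.

\begin{cor}\label{cor:prandtl}
There is $c=c(\Omega,M)>0$ such that every solution with an attached Prandtl layer with constant $M$ satisfies \eqref{A1}--\eqref{A3} for all $\delta\le c\,\nu^{1/2}$.

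In particular, let $\delta=c\,\nu^{1/2}$. There is $C=C(\Omega,M)$ such that, if $\mu\ge C/\nu$, $4C_1^2\mu H^2\le\nu$ and $\|\bu(0)-\bv_0\|\le\nu^{7/4}/C$, then
\[
\|\bu(t)-\bv(t)\|\le C\nu^{-1/4}e^{-t}\|\bu(0)-\bv_0\| .
\]
\end{cor}

\begin{proof}
Take $U=P(x,y/\sqrt\nu,t)$ and $c\le\min\{1,d_\Omega/2\}$. Then $|S|\ge M^{-1}\nu^{-1/2}$ and $\nu/\delta^2\ge c^{-2}$. Moreover,
\begin{gather*}
\delta|U_{yy}|+\delta^2|U_{yyy}|\le cM^2|S|,\qquad \delta|U_{xy}|\le cM,\qquad |U_{ty}|\le M^2|S|,\\
R\le\max\{1,c^2M\nu^{-1/2}\},\qquad \delta R\le\max\{c,c^3M\}.
\end{gather*}
So \eqref{A1}--\eqref{A3} hold when $c$ is small, and we may also require $\theta c^{-2}\ge1$. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{re}\label{re:energy}
For these flows, with $\nu$ small, the error is not monotone once $\delta$ exceeds a large multiple of $\nu^{3/4}$. Take $\be(0)$ to be a fixed divergence-free bump, rescaled to a ball of radius $r=C\nu^{3/4}$ that lies in the layer next to the wall. Orient it so that $S\int(\be\cdot\bt)(\be\cdot\bn)<0$. In the energy identity at $t=0$, the nudging term vanishes. The ratio of production to dissipation is comparable to $|S|r^2/\nu\ge C^2/M$. For large $C$ the error therefore grows at first, whatever $\mu$, $H$ and the amplitude of the bump may be.
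\end{re}

\section{Case Study II: Smooth Flows and Shear Flows}\label{sec:II}

If $\nabla\bu$ is bounded independently of $\nu$, the energy method reaches $\delta\sim\nu^{1/2}$. One more derivative allows a wider layer.

\begin{cor}\label{cor:smooth}
Let $\bu$ solve \eqref{NSE} with $|\nabla\bu|+|\nabla^2\bu|\le M$. Assume that $\bu$ is steady, or that $\curl\bff=0$ in $\Omega_\delta$. There is $c=c(\Omega,M)>0$ such that Theorem~\ref{thm:main} applies whenever $\delta\le c\,\nu^{1/3}$ and \eqref{param} holds.
\end{cor}

\begin{proof}
In this proof $C$ depends on $\Omega$ and $M$. Let $\omega=\curl\bu$, and let $\eta_\delta$ be a standard mollifier supported in the ball of radius $\delta/4$. Put
\[
S(x,t)=-(\eta_\delta*\omega)\big(\gamma(x)+\tfrac\delta2\bn(x),t\big),\qquad U=Sy .
\]
Then \eqref{A1} is trivial, and $|U_{xy}|\le C$. At the wall, the no-slip and divergence conditions give $\partial_x\bu=0$ and $\partial_y\bu=-\omega\bt$. Hence, in the layer,
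\[
|\nabla(\bu-U\bt)|\le C\delta,\qquad |\bu|\le\delta|S|+C\delta^2 .
\]
If $\bu$ is steady, then $S_t=0$. Otherwise we mollify $\omega_t=-\bu\cdot\nabla\omega+\nu\Delta\omega$ and move one derivative of $\Delta\omega$ onto $\eta_\delta$. This gives
\[
|S_t|\le C\delta\big(|S|+\delta+\nu/\delta^2\big).
\]
Finally, $\delta\le c^3\nu/\delta^2$ and $\delta R\le\max\{c,c^3M\}$. So \eqref{A2} and \eqref{A3} hold for small $c$.
\end{proof}

\begin{cor}\label{cor:shear}
Let $\Omega$ be the periodic channel, with coordinates $(x_1,x_2)$. Let $U^*\in C^3[0,1]$ satisfy $U^*(0)=U^*(1)=0$ and have nonzero derivative at both endpoints. Let $\bu$ solve \eqref{NSE} with $|\nabla\bu|\le M$. Suppose that
\[
\big|\nabla\big(\bu-(U^*(x_2),0)\big)\big|\le M\nu
\]
within distance $1/M$ of the walls. There is $c=c(U^*,M)>0$, independent of $\nu$, such that Theorem~\ref{thm:main} applies whenever $\delta\le c$ and \eqref{param} holds.
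\end{cor}

\begin{proof}
Define $U$ near each wall by $U\bt=(U^*,0)$. Then $\varkappa=0$, and \eqref{A2} is trivial. Conditions \eqref{A1} and \eqref{A3} hold if $\delta$ is small in terms of $U^*$ and $M$.
\end{proof}

\begin{re}\label{re:init}
Let $\bv_0$ be chosen as in Proposition~\ref{prop:init}. In each of the following two cases, the last condition in \eqref{param} holds automatically for small $\nu$.
\begin{itemize}
\item In Corollary~\ref{cor:prandtl}, suppose $\|\bu(0)\|_{H^m}\le M\nu^{-m/2}$ and $\delta\le\nu^{1/2+2/m}$. The initial error is $O(\nu^2)$, while errors of order $\nu^{7/4}$ are allowed.
\item In Corollary~\ref{cor:smooth}, suppose $\|\bu(0)\|_{H^5}\le M$. The initial error is $O(\nu^{5/3})$, while errors of order $\nu^{3/2}$ are allowed.
\end{itemize}
\end{re}

\section{Case Study III: Failure of Synchronization}\label{sec:III}

Let $\Omega$ be the periodic channel and $d=\min\{x_2,1-x_2\}$. We take complete interior data, $I_H=\mathbf 1_{\Omega_0}$, so that \eqref{IH} holds for every $H$. We use the classical fact that the inviscid shear flow $\tanh Y$ on $\R$ has a growing mode, with stream function in $H^1(\R)$, for each wavenumber $0<k<1$ \cite{DR,Lin}. The way we perturb this mode is modeled on the spectral argument in \cite{ABC}.

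\begin{thm}\label{thm:fail}
There are an integer $n$ and a smooth nondecreasing function $P$ on $[0,\infty)$, constant on $[2n,\infty)$, with $P(0)=0$ and $P'(0)>0$, such that the following holds. Let $A,h,\nu,\delta>0$ and $\mu\ge0$ satisfy
\[
Ah/\nu\ge n,\qquad 2nh\le\delta<\tfrac12 .
\]
Let $\bu=(AP(d/h),0)$ and $\bff=-\nu\Delta\bu$. Then $\bu$ is a linearly unstable steady solution of \eqref{DA}. The set of $\bv_0\in\bV$ for which $\|\bu-\bv(t)\|\to0$ is meagre in $\bV$.
\end{thm}

\begin{re}
Let $\nu$ be small. The choice $A=1$, $h=\nu^{1/2}$ gives an attached Prandtl layer, with a constant independent of $\nu$, for which synchronization fails whenever $\delta\ge2n\nu^{1/2}$. The choice $h=(n\nu)^{1/3}$, $A=h^2$ gives steady flows bounded in $C^2$ for which it fails whenever $\delta\ge2n^{4/3}\nu^{1/3}$. Hence the exponents in Corollaries~\ref{cor:prandtl} and~\ref{cor:smooth} are optimal.
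\end{re}

\begin{proof}
Fix a smooth function $\eta$ with values in $[0,1]$, equal to $1$ on $[0,\frac32]$ and to $0$ on $[2,\infty)$. Let
\[
P_n(Y)=\int_0^Y\operatorname{sech}^2(s-n)\,\eta(s/n)\,ds .
\]
Suppose that for every $n$ there are admissible parameters for which the flow with $P=P_n$ has no growing mode.

Measure length in units of $h$ and time in units of $h/A$, and put $Y=x_2/h-n$. The lower half of the channel becomes an interval $I_n\supset(-n,n)$. The viscosity becomes $\varepsilon_n\le1/n$. The nudging coefficient becomes a function $\mu_n(Y)\ge0$ that vanishes on $(-n,n)$. Since $h<1/(4n)$, we can choose admissible wavenumbers $k_n\in2\pi h\mathbb Z$ with $k_n\to\frac12$.

Put $V_n(Y)=P_n(Y+n)-P_n(n)$. Subtracting this constant only moves eigenvalues parallel to the imaginary axis. We have $V_n=\tanh$ on $(-n,n/2)$, and $0\le V_n'\le\operatorname{sech}^2$ on $I_n$.

We look for modes whose stream function is odd about the midline. Let $\mathcal H_n$ be the space of $\psi\in H^2\cap H_0^1(I_n)$ with $\psi'(-n)=0$, extended by zero to $\R$. With $k=k_n$, the eigenvalue problem is
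\[
\int_{I_n}(p+ikV_n+\mu_n)\nabla_k\psi\cdot\overline{\nabla_k\varphi}+\varepsilon_n\int_{I_n}\Delta_k\psi\,\overline{\Delta_k\varphi}=\int_{I_n}g\,\bar\varphi'\qquad\text{for all }\varphi\in\mathcal H_n,
\]
with $g=ikV_n'\psi$. For $\Rea p>0$ and an arbitrary $g\in L^2(\R)$, the Lax--Milgram lemma gives a unique solution $\psi=\mathcal R_n(p)g$, and $\|\nabla_k\psi\|\le\|g\|/\Rea p$. Thus $p$ is an eigenvalue exactly when $I-\cK_n(p)$ is not invertible, where $\cK_n(p)=ik_nV_n'\mathcal R_n(p)$ is compact on $L^2(\R)$. Define $\mathcal R(p)$ and $\cK(p)$ in the same way, using the space $H^1(\R)$, the profile $\tanh$, $k=\frac12$, and no viscosity or nudging.

Let $g_n\rightharpoonup g$ in $L^2$ and $p_n\to p$ with $\Rea p>0$. The sequence $\mathcal R_n(p_n)g_n$ is bounded in $H^1(\R)$. Testing with $\varphi\in C_c^\infty(\R)$ shows that it converges weakly to $\mathcal R(p)g$. By Rellich's theorem and the bound on $V_n'$, we get $\cK_n(p_n)g_n\to\cK(p)g$ strongly. The same holds for $\cK(p_n)g_n$. Hence $\cK_n\to\cK$ in operator norm, locally uniformly in $\Rea p>0$.

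The analytic family $I-\cK(p)$ is invertible for large $\Rea p$. It is not invertible at the unstable eigenvalue $p_0$ of the $\tanh$ profile. By the operator Rouch\'e theorem \cite{GS}, for large $n$ the operator $I-\cK_n(p)$ fails to be invertible at some $p$ near $p_0$. This contradiction proves linear instability for some $n$.

For the last assertion we use the standard theory of semilinear parabolic equations \cite{Hen}. The time-one map $\Phi$ of \eqref{DA} is $C^1$ on $\bV$ and fixes $\bu$. Its derivative at $\bu$ is compact and has spectral radius greater than one. By the center-stable manifold theorem, every orbit that stays near $\bu$ lies on a closed Lipschitz graph $\mathcal M$ of positive codimension. By parabolic smoothing, convergence to $\bu$ in $L^2$ implies convergence in $\bV$. So every synchronizing $\bv_0$ lies in one of the closed sets $\Phi^{-j}(\mathcal M)$, $j\in\mathbb N$.

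Suppose that one of these sets had an interior point. At that point the range of $D\Phi^j$ would lie in the closed Lipschitz cone of the graph, which is a proper subset of $\bV$. But this range is dense, by backward uniqueness for the adjoint linearized equation \cite{BT}. So each of the sets is nowhere dense.
\end{proof}

\section{Discussion}\label{sec:disc}

These results support the picture proposed in \cite{FP} and also mark its limits. The inner part of an attached boundary layer is slaved to the flow above it. Viscous damping alone cannot account for this, since the Reynolds number of that region tends to infinity. Instead, strong nudging acts on the error like a second wall, and the nearly linear profile between the two walls is stable. If the unobserved region is wide enough to contain an inflectional part of the profile, an instability can survive, and no value of $\mu$ removes it.

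The hypothesis on variation along the wall reflects a balance. In layer units, an error of wavenumber $K$ is controlled at the rate $(|S|K)^{1/2}$ by Proposition~\ref{prop:OS}. Freezing the profile over a length $L$ costs $|S|/L+|S_x|LK$, which at best is of order $(|S_x||S|K)^{1/2}$. The ratio of the two is independent of $S$ and $K$. It is small when $\delta^3|S_x|\ll\nu$ in the original variables. This one inequality gives $\delta\sim\nu^{1/2}$ when $S_x\sim\nu^{-1/2}$, and $\delta\sim\nu^{1/3}$ when $S_x\sim1$.

We have not proved convergence from arbitrary initial data at these widths. In the formal limit $\mu\to\infty$, such a result would amount to the global stability of two-dimensional plane Couette flow at every Reynolds number, which to our knowledge is open. We also do not claim that the powers of $R$ in \eqref{param} are optimal. Separating Prandtl layers are not covered at the scale $\nu^{1/2}$. In three dimensions, the lift-up of streamwise vortices makes the resolvent of Couette flow much larger, so a different balance is to be expected.

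\end{document}
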